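# Prescribing the image sets of the vector Wolfe and Mond-Weir duals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize the image sets of the vector Wolfe and Mond-Weir duals of Lagrange type studied by Boţ and Grad. Consider finite-dimensional convex problems with a Slater point and a given closed upper image $P$ containing no line. A set occurs as a dual image if and only if it meets $P$ exactly in the properly minimal points of $P$. For problems without a set constraint, the only additional condition is that it be an $F_\sigma$ set. Two inequality constraints suffice for all these duals simultaneously. We also settle the question whether the Mond-Weir image is contained in the Wolfe image. For convex problems with a Slater point, coercive Lagrangians, a differentiable objective and no set constraint, this inclusion always holds if and only if there are at most two objectives.

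**Keywords.** Wolfe duality, Mond-Weir duality, vector duality, image sets, converse duality

**AMS subject classification.** 49N15, 90C25, 90C29

## 1 Introduction and preliminaries

Boţ and Grad [4], continuing their scalar study [3], derived vector duals of Wolfe and Mond-Weir type from perturbation functions. Their Wolfe dual has a variable direction $r$ in the ordering cone, and the classical one corresponds to a fixed direction. They proved weak and strong duality and raised the problems of converse duality and of comparing the maximal sets. In [4, Example 2] they left open whether the image of the Mond-Weir dual is contained in that of the Wolfe dual. Alternative duals of these types were later given in [9], while for conjugate vector duals comparisons of image sets and maximal sets go back to [5]. We know of no earlier description of the sets that can occur as Wolfe or Mond-Weir images.

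We show that, for convex problems with a Slater point and a given closed upper image without lines, the weak and strong duality theorems of [4] cannot be improved as statements about the individual image sets: every set compatible with them occurs (Theorem 1). The same is true of the maximal sets. We then answer the open question. Without coercivity a simple linear problem refutes the inclusion. With coercivity the answer depends on the number of objectives, and we find the exact thresholds (Theorem 2).

Throughout, $K\subseteq\mathbb R^k$ is a pointed closed convex cone with nonempty interior, $K^*$ is its dual cone, and
$$K^{*0}=\{v:\langle v,q\rangle>0\ \ \forall q\in K\setminus\{0\}\}.$$
We write $a\leqq_K b$ if $b-a\in K$. An *antichain* is a set in which no two distinct points are comparable. For $P\subseteq\mathbb R^k$, $\operatorname{Max}(P)$ is the set of maximal points of $P$. The set $\operatorname{PMin}(P)$ consists of the points of $P$ that minimize $\langle v,\cdot\rangle$ over $P$ for some $v\in K^{*0}$.

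By a *convex problem* we mean

$$(PVC)\qquad \operatorname*{Min}_{x\in\mathcal A}f(x),\qquad \mathcal A=\{x\in S:g(x)\in-\mathbb R^m_+\}\neq\emptyset,$$

where $S\subseteq\mathbb R^n$ is convex, $f:\mathbb R^n\to\mathbb R^k$ is $K$-convex and $g:\mathbb R^n\to\mathbb R^m$ has convex components. Both functions are then continuous. The *upper image* is $f(\mathcal A)+K$. A *Slater point* is a point of $S$ at which all components of $g$ are negative.

Put $L_{v,y}=\langle v,f(\cdot)\rangle+\langle y,g(\cdot)\rangle$ and
$$\mathcal B=\{(v,y,u)\in K^{*0}\times\mathbb R^m_+\times S:\ u\text{ minimizes }L_{v,y}\text{ over }S\}.$$
The duals $(DVC^L_{W^r})$ with $r\in K\setminus\{0\}$, $(DVC^L_W)$ and $(DVC^L_{MW})$ of [4] consist in finding the maximal points of the respective *image sets*
$$I_{W^r}=\Big\{f(u)+\frac{\langle y,g(u)\rangle}{\langle v,r\rangle}\,r:(v,y,u)\in\mathcal B\Big\},\qquad I_W=\bigcup_{r\in K\setminus\{0\}}I_{W^r},$$
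$$I_{MW}=\{f(u):(v,y,u)\in\mathcal B,\ \langle y,g(u)\rangle\ge0\}.$$
The normalization $\langle v,r\rangle=1$ used in [4] is obtained by rescaling $(v,y)$.

We use the following *multiplier rule* [10, Section 8.3]. Let $Q$ be a closed convex cone, and let $h$ be $Q$-convex with $h(S)\cap(-\operatorname{int}Q)\ne\emptyset$. If $u$ minimizes a finite convex function $F$ over $\{x\in S:h(x)\in-Q\}$, then there is $\mu\in Q^*$ such that $\langle\mu,h(u)\rangle=0$ and $u$ minimizes $F+\langle\mu,h(\cdot)\rangle$ over $S$.

The first assertion below restates weak and strong duality from [4].

**Proposition 1.** *Let $I$ be any of the image sets of a convex problem with a Slater point and upper image $P$. Then*
$$I\cap P=\operatorname{Max}(I)\cap P=\operatorname{PMin}(P).$$
*If $S$ is an $F_\sigma$ set, in particular if it is open or closed, then $I$ is an $F_\sigma$ set.*

**Proof.** If $d\in I$ arises from $(v,y,u)\in\mathcal B$, then
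$$\langle v,d\rangle\le L_{v,y}(u)\le\inf_{p\in P}\langle v,p\rangle.\tag{1}$$
Hence $I\cap P\subseteq\operatorname{PMin}(P)$, and $I$ does not meet $P+(K\setminus\{0\})$. A point of $\operatorname{PMin}(P)$ has the form $f(u)$, where $u$ minimizes $\langle v,f(\cdot)\rangle$ over $\mathcal A$ for some $v\in K^{*0}$. The multiplier rule gives $(v,y,u)\in\mathcal B$ with $\langle y,g(u)\rangle=0$. Thus $f(u)\in I$, and the first assertion follows.

If $S$ is $F_\sigma$, then $\mathcal B$ is relatively closed in a $\sigma$-compact set. The set $I$ is a continuous image of $\mathcal B$, of a relatively closed subset of it, or of $\mathcal B\times(K\setminus\{0\})$. It is therefore $\sigma$-compact. □

## 2 Prescribing the image set of the Mond-Weir dual

We work with the following upper images.

**Definition 1.** A nonempty closed convex set $P\subseteq\mathbb R^k$ is *admissible* if $P+K=P$ and $P$ contains no line. A *defining function* of $P$ is a convex function $\varphi_0:\mathbb R^k\to\mathbb R$ that takes a negative value and satisfies $P=\{\varphi_0\le0\}$. We call $P$ *smooth* if it has a $C^\infty$ defining function.

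The upper image of a convex problem is admissible whenever $f(\mathcal A)$ is compact. Every admissible set has a defining function, namely its gauge with respect to an interior point, minus one.

Fix the convex $C^\infty$ function $\psi$ with $\psi(t)=0$ for $t\le0$ and $\psi(t)=\int_0^te^{-1/\tau}d\tau$ for $t>0$. It satisfies $0\le\psi'\le1$, and $\psi,\psi',\psi''$ are positive on $(0,+\infty)$.

Azagra and Ferrera [1] showed that closed convex sets are sets of minimizers of smooth convex functions. We need a variant with information on the Hessian.

**Lemma 1.** *For every admissible $P$ there is a convex $C^\infty$ function $\omega:\mathbb R^k\to\mathbb R_+$ that vanishes on $P$ and has a positive definite Hessian outside $P$.*

**Proof.** Consider the closed convex cone
$$T=\{(a,b)\in\mathbb R^k\times\mathbb R:\langle a,p\rangle\le b\ \ \forall p\in P\}.$$
It has nonempty interior. Otherwise, since $(0,1)\in T$, it would be orthogonal to some $(\ell,0)\neq0$, and $P$ would contain a line with direction $\ell$.

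Let $T_1$ be the intersection of $T$ with the closed unit ball, and set
$$\omega(x)=\int_{T_1}\psi(\langle a,x\rangle-b)\,d(a,b).$$
This function is nonnegative, convex and $C^\infty$, and it vanishes on $P$. If $x\notin P$, the set $\{(a,b)\in T_1:\langle a,x\rangle>b\}$ is nonempty by separation. Being relatively open in the convex body $T_1$, it has positive measure. Hence, for $\xi\ne0$,
$$\langle\xi,\nabla^2\omega(x)\xi\rangle=\int_{T_1}\psi''(\langle a,x\rangle-b)\langle a,\xi\rangle^2\,d(a,b)>0.\qquad\square$$

The next lemma uses one additional variable to decide where a convex function can be stationary. Behind it lies the known fact that convex $F_\sigma$ sets are projections of closed convex sets (see [6], and [7] for closed convex functions on such sets). Here the prescribed set need not be convex, and the function has to be finite and smooth.

**Lemma 2.** *Let $\omega:\mathbb R^N\to\mathbb R$ be convex and $C^\infty$, with a positive definite Hessian on an open set $U$. Let $E\subseteq U$ be an $F_\sigma$ set. Then there is a $C^\infty$ function $H:\mathbb R^N\times\mathbb R\to\mathbb R_+$ such that*

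*(a) $(w,z)\mapsto\omega(w)+H(w,z)$ is convex;*

*(b) $H(w,z)\le1+|z|$, and $H(w,z)\to0$ as $z\to+\infty$;*

*(c) $\partial_zH(w,z)=0$ if and only if $H(w,z)=0$, and in this case $\nabla H(w,z)=0$;*

*(d) $H(w,\cdot)$ has a zero if and only if $w\in E$ or $w\notin U$;*

*(e) $H(w,z)=\psi(-z)$ for $w\notin U$.*

**Proof.** Write $E$ as an increasing union of compact sets $E_i$, $i\ge1$. For each $i$ choose countably many $C^\infty$ functions with values in $[0,i]$ and compact supports in $U\setminus E_i$, such that at every point of $U\setminus E_i$ one of them equals $i$. Arrange all these functions in a sequence $(\chi_j)_{j\ge1}$, and put $\chi_0=0$. Then $\tau=\sup_j\chi_j$ is zero outside $U$, at most $i$ on $E_i$, and $+\infty$ on $U\setminus E$.

Define
$$H(w,z)=\sum_{j\ge0}\varepsilon_j\psi(\chi_j(w)-z).$$
For $j\ge1$ we choose $\varepsilon_j>0$ so small that

- $\varepsilon_j(1+\max\chi_j)\le2^{-j-1}$;
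- all partial derivatives of order at most $j$ of the $j$-th summand are bounded by $2^{-j}$ on the ball of radius $j$ about the origin;
- $2^{-j}\nabla^2\omega+\varepsilon_j\nabla^2\chi_j$ is positive semidefinite everywhere.

The last choice is possible because $\chi_j$ has compact support in $U$. Finally, put $\varepsilon_0=1-\sum_{j\ge1}\varepsilon_j>0$.

The second condition makes $H$ a $C^\infty$ function. The first gives (b), by $\psi(t)\le\max\{t,0\}$ and dominated convergence. The choice of $\varepsilon_0$ gives (e).

Each of the equations $H(w,z)=0$ and $\partial_zH(w,z)=0$ is equivalent to $z\ge\tau(w)$. Since the zeros of $H$ are minimizers, (c) and (d) follow.

For $j\geq1$, the Hessian of $2^{-j}\omega(w)+\varepsilon_j\psi(\chi_j(w)-z)$ is
$$\varepsilon_j\psi''\begin{pmatrix}\nabla\chi_j\\-1\end{pmatrix}\begin{pmatrix}\nabla\chi_j\\-1\end{pmatrix}^{T}+\begin{pmatrix}2^{-j}\nabla^2\omega+\psi'\varepsilon_j\nabla^2\chi_j&0\\0&0\end{pmatrix}.$$
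As $\psi'\in[0,1]$, the upper left block of the second matrix is a convex combination of two positive semidefinite matrices. So this Hessian is positive semidefinite. Summing over $j\geq1$ and adding $\varepsilon_0\psi(-z)$ proves (a). □

**Proposition 2.** *Let $P$ be admissible and let $D\subseteq\mathbb R^k$ satisfy $D\cap P=\operatorname{PMin}(P)$. There is a convex problem*
$$\operatorname{Min}\{x:(x,z)\in S,\ G(x,z)\le0\},\qquad S\subseteq\mathbb R^k\times\mathbb R,$$
*with one inequality constraint, a Slater point, upper image $P$ and $I_{MW}=D$.*

*If $D$ is $F_\sigma$, one can take $S=\mathbb R^{k+1}$, with the feasible set and the restriction of $G$ to it independent of $D$. If in addition $P$ is smooth, $G$ can be taken $C^\infty$.*

**Proof.** Let $\varphi_0$ be a defining function of $P$, chosen $C^\infty$ if possible. Take $\omega$ from Lemma 1. Then $\varphi=\varphi_0+\omega$ is again a defining function. We claim that
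$$Z:=\{x:\varphi(x)\ge0,\ (-\partial\varphi(x))\cap K^{*0}\ne\emptyset\}=\operatorname{PMin}(P)\cup(\mathbb R^k\setminus P).\tag{2}$$

Let $q\in K\setminus\{0\}$. The finite convex function $\varphi$ is bounded above on a half-line with direction $q$. Hence it is nonincreasing in this direction everywhere [11, Theorem 8.6]. If $x\notin P$, then $\varphi$ is strictly convex near $x$, so any $v\in-\partial\varphi(x)$ satisfies
$$\varphi(x)\ge\varphi(x+q)>\varphi(x)-\langle v,q\rangle.$$
Thus $v\in K^{*0}$ and $x\in Z$.

If $x\in Z\cap P$, then $\varphi(x)=0$, and the subgradient inequality gives $x\in\operatorname{PMin}(P)$. Conversely, let $x$ minimize $\langle v,\cdot\rangle$ over $P$, with $v\in K^{*0}$. By the multiplier rule, $x$ minimizes $\langle v,\cdot\rangle+\lambda\varphi$ over $\mathbb R^k$ for some $\lambda\ge0$ with $\lambda\varphi(x)=0$. Since $v\neq0$, we have $\lambda>0$, so $x\in Z$. This proves (2).

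Suppose first that $D$ is $F_\sigma$. Apply Lemma 2 to $\omega$, $U=\mathbb R^k\setminus P$ and $E=D\setminus P$, and put
$$S=\mathbb R^{k+1},\qquad G(x,z)=\varphi(x)+H(x,z).$$
The function $G=\varphi_0+(\omega+H)$ is convex, and it is $C^\infty$ if $\varphi_0$ is. Feasibility forces $x\in P$, and there $G(x,z)=\varphi_0(x)+\psi(-z)$. This gives the independence of $D$, the upper image $P$ and a Slater point.

A triple $(v,\lambda,(x,z))$ with $v\in K^{*0}$ belongs to $\mathcal B$ exactly when $\lambda>0$ and
$$(-v/\lambda,0)\in\partial G(x,z)=\big(\partial\varphi(x)+\nabla_xH(x,z)\big)\times\{\partial_zH(x,z)\}.$$
By Lemma 2(c), this inclusion means that $H(x,z)=0$ and $-v/\lambda\in\partial\varphi(x)$. In that case $G(x,z)=\varphi(x)$. Lemma 2(d) and (2) now yield $I_{MW}=Z\cap(D\cup P)=D$.

For arbitrary $D$, put $G(x,z)=z$ and
$$S=\operatorname{epi}\varphi\setminus\{(x,\varphi(x)):x\notin D\cup P\}.$$
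By strict convexity near points outside $P$, only extreme points of $\operatorname{epi}\varphi$ have been removed. So $S$ is convex, and it is dense in $\operatorname{epi}\varphi$. The feasible set is $\{(x,z):\varphi(x)\le z\le0\}$, which gives the upper image $P$ and a Slater point.

Here a triple $(v,\lambda,(x,z))$ with $v\in K^{*0}$ belongs to $\mathcal B$ exactly when $\lambda>0$, $z=\varphi(x)$, $x\in D\cup P$ and $-v/\lambda\in\partial\varphi(x)$. Again $I_{MW}=Z\cap(D\cup P)=D$. □

## 3 Prescribing the image sets of the Wolfe type duals

If $k\geq2$, a triple of $\mathcal B$ with $\langle y,g(u)\rangle\neq0$ contributes a whole $(k-1)$-dimensional convex set to $I_W$. To prescribe $I_W$, we replace one constraint by two in such a way that this term vanishes on all of $\mathcal B$.

Apply Lemma 2 to the function $(a,s)\mapsto e^a-1+s^2$, with $U=\mathbb R^2$ and $E=\{(a,s):e^a-1=s^2\}$. Denote the resulting function by $H_0$, and set
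$$\Gamma(a,s,\zeta)=e^a-1+s^2+H_0(a,s,\zeta).$$
The function $\Gamma$ is convex and $C^\infty$. By Lemma 2(b), $\Gamma(\cdot,s,\zeta)$ is bounded above on $(-\infty,0]$. Being convex, it is therefore nondecreasing.

**Proposition 3.** *Consider a convex problem with data $f,S$, a single constraint $G(x)\le0$ and a Slater point. Then*
$$\operatorname{Min}\{f(x):(x,s,\zeta)\in S\times\mathbb R^2,\ \ \Gamma(G(x),s,\zeta)\le0,\ \ s\le0\}\tag{3}$$
*is a convex problem with a Slater point, and its feasible set projects onto the original one. Its image sets $I_W$, $I_{MW}$ and $I_{W^r}$, $r\in K\setminus\{0\}$, all equal the Mond-Weir image set of the original problem.*

**Proof.** Convexity follows from the convexity and monotonicity of $\Gamma$. Feasibility in (3) implies $G(x)\le0$, because $H_0\ge0$. If $G(x)<0$, Lemma 2(b) shows that both constraints hold strictly for $s<0$ close to zero and $\zeta$ large. If $G(x)=0$, they hold for $s=0$ and a suitable $\zeta$, since $(0,0)\in E$. This proves the first assertion.

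Let $(v,(y_1,y_2),(u,s,\zeta))$ belong to the set $\mathcal B$ of (3), and put
$$a=G(u),\qquad t=y_1\Gamma(a,s,\zeta)+y_2s.$$
We show that $t=0$ and that $f(u)$ lies in the original Mond-Weir image set.

If $y_1=0$, minimality in $s$ gives $y_2=0$. Then $u$ minimizes $\langle v,f(\cdot)\rangle$ over $S$, and both claims hold.

Let $y_1>0$. Minimality in $\zeta$ and Lemma 2(c),(d) give
$$e^a-1=s^2,\qquad\Gamma(a,s,\zeta)=2s^2,\qquad\nabla\Gamma(a,s,\zeta)=(e^a,2s,0).\tag{4}$$
Minimality in $s$ gives $y_2=-2y_1s$, whence $t=0$.

Next, for $x\in S$ and $\varepsilon\in(0,1)$, compare $u$ with $u+\varepsilon(x-u)$. Convexity and the monotonicity of $\Gamma$ give
$$0\le\varepsilon\langle v,f(x)-f(u)\rangle+y_1\big[\Gamma(a+\varepsilon(G(x)-a),s,\zeta)-\Gamma(a,s,\zeta)\big].$$
Divide by $\varepsilon$ and let $\varepsilon\downarrow0$. It follows that $u$ minimizes $\langle v,f(\cdot)\rangle+y_1e^aG$ over $S$. By (4), $G(u)=a\ge0$. So $f(u)$ lies in the original Mond-Weir image set.

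Conversely, let $(v,\lambda,u)$ belong to the original set $\mathcal B$, with $\lambda G(u)\ge0$. If $\lambda=0$, take $y_1=y_2=0$ and any $s,\zeta$. Otherwise $a=G(u)\ge0$. Put
$$s=-\sqrt{e^a-1},\qquad y_1=\lambda e^{-a},\qquad y_2=-2y_1s\ge0,$$
and choose $\zeta$ with $H_0(a,s,\zeta)=0$. Then (4) holds. For all $(x,s',\zeta')\in S\times\mathbb R^2$, the gradient inequality for $\Gamma$ gives
$$\langle v,f(x)\rangle+y_1\Gamma(G(x),s',\zeta')+y_2s'\ \ge\ \langle v,f(x)\rangle+\lambda(G(x)-a)\ \ge\ \langle v,f(u)\rangle,$$
with equality at $(u,s,\zeta)$. In both cases we obtain a triple in the set $\mathcal B$ of (3) with $t=0$. Hence $f(u)$ belongs to all the image sets of (3). □

We can now prove the converse of Proposition 1.

**Theorem 1.** *Let $P$ be admissible and $D\subseteq\mathbb R^k$. The following statements are equivalent:*

*(i) $D$ is one of the image sets of a convex problem with a Slater point and upper image $P$;*

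*(ii) $D\cap P=\operatorname{PMin}(P)$;*

*(iii) there is a convex problem with a Slater point, upper image $P$, $n=k+3$, $m=2$ and linear $f$ and $g_2$, for which*
$$I_W=I_{MW}=I_{W^r}=D\qquad\text{for all }r\in K\setminus\{0\}.$$

*The equivalence remains true if one requires $S=\mathbb R^n$ in (i) and (iii), and requires $D$ to be $F_\sigma$ in (ii). In this case $f$, $\mathcal A$ and $g|_{\mathcal A}$ in (iii) can be chosen independently of $D$, and $g$ can be chosen $C^\infty$ if $P$ is smooth.*

**Proof.** In both versions, Proposition 1 gives (i)⇒(ii), and (iii)⇒(i) is clear. For (ii)⇒(iii), apply Proposition 3 to the problem from Proposition 2. The feasible set of (3), and the values of the constraints on it, depend only on the original feasible set and the values of $G$ there. Finally, the constraints of (3) are $C^\infty$ whenever $G$ is. □

**Corollary 1.** *Let $P$ be admissible and fix one of the duals above. A set $N$ is the maximal set of this dual for some convex problem with a Slater point and upper image $P$ if and only if $N$ is an antichain and $N\cap P=\operatorname{PMin}(P)$. If such an $N$ is $F_\sigma$, the problem can be chosen with $S=\mathbb R^{k+3}$.*

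**Proof.** Necessity follows from Proposition 1. For sufficiency take $D=N$ in Theorem 1. □

*Example 1.* Let $K=\mathbb R^2_+$ and
$$P=\{x\in\mathbb R^2:\psi(-x_1)+\psi(-x_2)\le\psi(1)\}.$$
This set is admissible and smooth, with $P\subseteq[-1,+\infty)^2$ and $\operatorname{PMin}(P)\subseteq[-1,0]^2$. For every $F_\sigma$ set $T\subseteq[2,+\infty)$, the set
$$\operatorname{PMin}(P)\cup\{(t,-t):t\in T\}$$
is an antichain. It is also $F_\sigma$, by Proposition 1 applied to minimizing $x$ over $P$. It is therefore the common maximal set of all the duals above for a $C^\infty$ convex problem with five variables, two constraints and a Slater point.

The maximal values at which converse duality fails can thus form a single point, a Cantor set, or a countable dense subset of a half-line. The primal objective and feasible set are the same in all these cases.

The next statement shows that the number of constraints and the smoothness in Theorem 1 cannot be improved.

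**Proposition 4.** *Let $P$ be admissible.*

*(a) Let $k\ge2$, $d\notin P$ and $q\in K\setminus\{0\}$. No convex problem with $m=1$ and upper image $P$ has $I_W=\operatorname{PMin}(P)\cup\{d,d-q\}$.*

*(b) Let $T\subseteq\mathbb R^k\setminus P$ be a Cantor set. Then $\operatorname{PMin}(P)\cup T$ is not an image set of a convex problem with $S=\mathbb R^n$ and real analytic $f,g$.*

**Proof.** (a) Otherwise $d$ and $d-q$ are isolated points of $I_W$ outside $P$. Since $r$ may vary, both must arise from triples with $yg(u)=0$. In particular, both lie in $f(S)$. Let $(v,y,u)$ be such a triple for $d$. From $f(u)=d\notin P$ we get $g(u)>0$, so $y=0$. Then $d$ minimizes $\langle v,\cdot\rangle$ over $f(S)$, which contradicts $d-q\in f(S)$.

(b) The set $\mathcal B$, its subset where $\langle y,g(u)\rangle\ge0$, and $\mathcal B\times(K\setminus\{0\})$ each have at most countably many connected components. Indeed, the first two are semianalytic in the open set $K^{*0}\times\mathbb R^m\times\mathbb R^n$, semianalytic sets are locally connected [2, Section 2], and $K\setminus\{0\}$ is convex. So every image set has at most countably many components. But every point of $T$ is a component of $\operatorname{PMin}(P)\cup T$. □

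*Remark 1.* Theorem 1 also supplies examples for the other Wolfe type schemes in [4, Sections 2 and 3]. If $\Phi$ is the Lagrange perturbation function of the problem in (iii), the general dual $(DVG_W)$ has image $D$. So does the dual $(DVA_W)$ of the unconstrained problem $\operatorname{Min}_x[0+\Phi(Ax)]$ with $Ax=(x,0)$. Its constraint $A^*y^*=0$ makes the first component of $y^*$ vanish, which reduces it to $(DVG_W)$.

## 4 The inclusion between the Mond-Weir and the Wolfe image sets

We turn to the question from [4, Example 2] whether $I_{MW}\subseteq I_W$. Without a growth condition, the inclusion fails for a simple reason.

*Example 2.* Let $S=\mathbb R$, $f(x)=xq$ with $q\in K\setminus\{0\}$, and $g(x)=-x$. The set $\mathcal B$ is described by $y=\langle v,q\rangle$, and then $L_{v,y}\equiv0$. Thus $-q\in I_{MW}$. Every point of $I_W$ is orthogonal to some $v\in K^{*0}$, so $-q\notin I_W$.

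**Definition 2.** A convex problem is *coercive* if $S$ is closed and $L_{v,y}$ has bounded sublevel sets on $S$ for all $(v,y)\in K^{*0}\times\mathbb R^m_+$.

This holds if $S$ is compact. It also holds if $S$ is closed and $\langle v,f(\cdot)\rangle$ is strongly convex for every $v\in K^{*0}$.

The variable direction in the Wolfe dual is used through the implication
$$(v,y,u)\in\mathcal B,\quad L_{v,y}(u)=\langle v,d\rangle,\quad d-f(u)\in K\cup(-K)\quad\Longrightarrow\quad d\in I_W.\tag{5}$$
To verify it, note that $\langle y,g(u)\rangle=\langle v,d-f(u)\rangle$. Take $r=\pm(d-f(u))$, or any $r$ if $d=f(u)$.

**Lemma 3.** *Consider a coercive problem and let $d\in f(S)+\operatorname{int}K$. If $\langle v,d\rangle\le\min_SL_{v,y}$ for some $(v,y)\in K^{*0}\times\mathbb R^m_+$, then $d\in I_W$.*

**Proof.** The set $S_d=\{x\in S:f(x)\leqq_Kd\}$ is nonempty and compact. Hence $\pi(s)=\min_{S_d}L_{v,sy}$ is continuous on $[0,1]$, and
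$$\pi(0)\le\langle v,d\rangle\le\pi(1).$$
Choose $s$ with $\pi(s)=\langle v,d\rangle$, and let $u$ be a corresponding minimizer. The multiplier rule applies to the constraint $f(x)-d\in-K$. It gives $\mu\in K^*$ with $(v+\mu,sy,u)\in\mathcal B$ and $\langle\mu,f(u)-d\rangle=0$. Then $L_{v+\mu,sy}(u)=\langle v+\mu,d\rangle$, and (5) applies. □

The counterexamples will rest on the following criterion.

**Lemma 4.** *Consider a convex problem with $m=1$, $0\in S$, $f(0)=0$ and $g(0)>0$. Suppose that*

*(i) no $x\in S$ satisfies both $g(x)<0$ and $f(x)\in K$;*

*(ii) the only $x\in S$ with $f(x)\in-K$ is $x=0$;*

*(iii) for no $v\in K^{*0}$ does $0$ minimize $\langle v,f(\cdot)\rangle$ over $S$.*

*Then $0\notin I_W$.*

**Proof.** Suppose $f(u)=-yg(u)r/\langle v,r\rangle$, with $(v,y,u)\in\mathcal B$ and $r\in K\setminus\{0\}$. By (i), $yg(u)\ge0$, so (ii) gives $u=0$. Then $yg(0)=0$, hence $y=0$. This contradicts (iii). □

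**Theorem 2.** *Fix the cone $K\subseteq\mathbb R^k$.*

*(a) Every coercive problem satisfies $I_{MW}\subseteq\operatorname{cl}(I_W)$.*

*(b) The inclusion $I_{MW}\subseteq I_W$ holds for all coercive problems with a Slater point if and only if $k=1$.*

*(c) It holds for all coercive problems with a Slater point, $S=\mathbb R^n$ and differentiable $f$ if and only if $k\le2$. For $k\geq3$ it fails for such a problem with $n=2$, $m=1$ and quadratic $f$ and $g$.*

**Proof.** We first prove the inclusions. Let $d=f(u)$, where $(v,y,u)\in\mathcal B$ and $t=\langle y,g(u)\rangle\ge0$. If $t=0$, then $d\in I_W$. Assume therefore that $t>0$, so that $\langle v,d\rangle<\min_SL_{v,y}$.

For $q\in\operatorname{int}K$ and small $\varepsilon>0$, Lemma 3 gives $d+\varepsilon q\in I_W$. This proves (a).

If $d$ lies in the open convex set $f(S)+\operatorname{int}K$, Lemma 3 gives $d\in I_W$. Otherwise, by separation, $u$ minimizes $\langle\mu,f(\cdot)\rangle$ over $S$ for some $\mu\in K^*\setminus\{0\}$. If $\mu\in K^{*0}$, then $(\mu,0,u)\in\mathcal B$, and again $d\in I_W$. This settles $k=1$.

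Now let $k=2$ and $\mu\notin K^{*0}$, under the assumptions of (c). After a linear change of coordinates, $K=\mathbb R^2_+$ and $u$ minimizes $f_1$. Then $\nabla f_1(u)=0$. Writing $\gamma=\langle y,g(\cdot)\rangle$, we get $0\in\partial(v_2f_2+\gamma)(u)$. So $u$ minimizes both $f_1$ and $v_2f_2+\gamma$, and consequently
$$\gamma(x)\le\gamma(u)\quad\Longrightarrow\quad d\leqq_Kf(x).\tag{6}$$

The function $\theta(s)=\min L_{v,sy}$ is finite and concave on $(0,+\infty)$, hence continuous, and $\theta(1)>\langle v,d\rangle$. Since $y\ne0$, evaluation at a Slater point shows that $\theta(s)\to-\infty$ as $s\to+\infty$. Choose $s>1$ with $\theta(s)=\langle v,d\rangle$, and let $u'$ minimize $L_{v,sy}$. Adding the inequalities
$$L_{v,y}(u)\le L_{v,y}(u'),\qquad L_{v,sy}(u')\le L_{v,sy}(u)$$
gives $\gamma(u')\le\gamma(u)$. By (6) and (5), $d\in I_W$.

*A counterexample for $k=2$ in (b).* We may assume $K=\mathbb R^2_+$. Let
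$$S=\{x\in\mathbb R^2:x_2^2\le x_1\le4\},\qquad f(x)=x,\qquad g(x)=\max\{1-x_1-x_2,\ x_2+\tfrac12\}.$$
The set $S$ is compact, and $(3,-1)$ is a Slater point. For $v=(1,1)$ we have $L_{v,1}\ge1=L_{v,1}(0)$. As $g(0)=1$, it follows that $0\in I_{MW}$.

Condition (i) of Lemma 4 holds because $g(x)<0$ forces $x_2<0$. Condition (ii) is clear. The points $(\varepsilon^2,-\varepsilon)$ with small $\varepsilon>0$ give (iii). Hence $0\notin I_W$.

*A counterexample for $k\ge3$ in (b) and (c).* Choose a nonzero boundary point $a$ of $K$, a vector $\mu\in K^*\setminus\{0\}$ with $\langle\mu,a\rangle=0$, and $\bar v\in K^{*0}$ with $\langle\bar v,a\rangle=1$. Since $k\ge3$, there is $b\ne0$ orthogonal to both $\mu$ and $\bar v$. The set $\{p\in K:\langle\bar v,p\rangle=1\}$ is bounded, so after scaling $b$ we have $c:=a+b\notin K$.

Fix $q\in\operatorname{int}K$, let $S=\mathbb R^2$, and put
$$f(x)=x_1c+x_2b+\varepsilon\|x\|^2q,\qquad g(x)=(x_1-1)^2+x_2^2-\varepsilon^2.$$
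As $\varepsilon\downarrow0$, the set $f(\mathcal A)$ shrinks to $c$. We can therefore fix $\varepsilon\in(0,1)$ with $f(\mathcal A)\cap K=\emptyset$, which gives condition (i) of Lemma 4.

Every $\langle v,f(\cdot)\rangle$ with $v\in K^{*0}$ is strongly convex, and $(1,0)$ is a Slater point. Moreover, $\nabla L_{\bar v,1/2}(0)=0$ and $g(0)>0$, so $0\in I_{MW}$.

Condition (ii) follows from $\langle\mu,f(x)\rangle=\varepsilon\|x\|^2\langle\mu,q\rangle$ and $\langle\mu,q\rangle>0$. For (iii), the gradient of $\langle v,f(\cdot)\rangle$ at $0$ is $(\langle v,c\rangle,\langle v,b\rangle)$. It is nonzero because its entries differ by $\langle v,a\rangle>0$. Hence $0\notin I_W$. □

*Remark 2.* For $k=2$ the Slater point in (c) cannot be dropped. Take $K=\mathbb R^2_+$, $S=\mathbb R$, $f(x)=(x^2,x^2-2x)$ and $g(x)=\max\{x+1,0\}^2$. The triple $((1,1),1,0)$ gives $0\in I_{MW}$, while Lemma 4 gives $0\notin I_W$.

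In Example 1 the Wolfe and Mond-Weir duals share maximal values that are not primal values. Coercivity rules this out.

**Corollary 2.** *A coercive problem with a Slater point and upper image $P$ satisfies*
$$\operatorname{Max}(I_W)\cap\operatorname{Max}(I_{MW})=\operatorname{PMin}(P).$$

**Proof.** By Proposition 1, it suffices to show that no $d\in I_{MW}\setminus P$ is maximal in $I_W$. The set $P$ is convex, and coercivity makes it closed. So some $\mu\in K^*$ separates $d$ strictly from $P$. Adding $\mu$ to the functional in (1), we obtain $v\in K^{*0}$ with
$$\langle v,d\rangle<\min_{x\in\mathcal A}\langle v,f(x)\rangle.$$
By the multiplier rule, the right-hand side equals $\min_SL_{v,y}$ for some $y\in\mathbb R^m_+$. Since $d\in f(S)$, Lemma 3 gives $d+\varepsilon q\in I_W$ for $q\in\operatorname{int}K$ and small $\varepsilon>0$. □

## 5 Conclusions and further challenges

For convex problems with a Slater point and an admissible upper image, weak and strong duality are the only restrictions on each of the image sets considered here. Without a set constraint, the $F_\sigma$ property is the only additional one. Any converse duality theorem for these duals must therefore use further hypotheses. In Example 1 these cannot be conditions on the objective and the feasible set alone, since both stay fixed while the dual maximal sets vary. Coercivity does impose relations between the duals, and Theorem 2 gives the numbers of objectives for which it yields the inclusion asked about in [4].

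Several questions remain. Our construction needs strict convexity outside the upper image, and it does not cover upper images that contain lines or are not closed. We also do not know which image sets occur for coercive problems, nor which pairs $(I_W,I_{MW})$ of different sets occur together. Finally, the same questions can be asked for the alternative duals of [9] and the other duality schemes treated in [8].

## References

[1] D. Azagra, J. Ferrera (2002): *Every closed convex set is the set of minimizers of some $C^\infty$-smooth convex function*, Proceedings of the American Mathematical Society 130:3687–3692.

[2] E. Bierstone, P.D. Milman (1988): *Semianalytic and subanalytic sets*, Publications Mathématiques de l'IHÉS 67:5–42.

[3] R.I. Boţ, S.-M. Grad (2010): *Wolfe duality and Mond-Weir duality via perturbations*, Nonlinear Analysis: Theory, Methods & Applications 73(2):374–384.

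[4] R.I. Boţ, S.-M. Grad (2011): *Extending the classical vector Wolfe and Mond-Weir duality concepts via perturbations*, Journal of Nonlinear and Convex Analysis 12(1):81–101.

[5] R.I. Boţ, G. Wanka (2004): *An analysis of some dual problems in multiobjective optimization (I), (II)*, Optimization 53.

[6] T. Bromek, J. Kaniewski (1976): *Linear images of closed convex sets*, Bulletin de l'Académie Polonaise des Sciences, Série des Sciences Mathématiques, Astronomiques et Physiques 24.

[7] E. Ernst (2013): *A converse of the Gale-Klee-Rockafellar theorem: continuity of convex functions at the boundary of their domains*, Proceedings of the American Mathematical Society 141.

[8] S.-M. Grad (2015): *Vector optimization and monotone operators via convex duality*, Springer, Cham.

[9] S.-M. Grad, E.-L. Pop (2014): *Alternative generalized Wolfe type and Mond-Weir type vector duality*, Journal of Nonlinear and Convex Analysis 15(5):867–884.

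[10] D.G. Luenberger (1969): *Optimization by vector space methods*, Wiley, New York.

[11] R.T. Rockafellar (1970): *Convex analysis*, Princeton University Press, Princeton.
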